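\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vp}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[The arithmetic and log-Euclidean means]{Sharp bounds on the trace difference between the arithmetic and log-Euclidean means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a random positive definite $d\times d$ matrix such that $X$ and $\ln X$ are integrable, and let $D_X:=\tr(\E X-\exp\E\ln X)$. For $d=1$, Pinelis found exact lower and upper bounds on $D_X$ in terms of mean square deviations of $\sqrt X$. With the deviations measured from multiples of the square root of $\exp\E\ln X$, his lower bound is shown to hold unchanged for all $d$, whereas his upper bound fails for each $d\ge2$. If $0\le A\le X$ for a nonrandom matrix $A$, then $D_X\le\frac{\pi^2}4\E\tr(\sqrt X-\sqrt A)^2$. The factor $\pi^2/4$, which replaces the scalar factor $2$, is the best one valid in all dimensions. The best factor in dimension $d$ is smaller by an amount of exact order $(\ln d)^2/d^2$. The same factors are best in an upper bound on the relative entropy of two ordered matrices by their squared Hellinger distance.
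\end{abstract}

\maketitle

\section{Summary and discussion}

All matrices below are complex and of size $d\times d$. Inequalities between Hermitian matrices refer to the Loewner order, and $\|\cdot\|$ is the Hilbert--Schmidt norm. Write $\X_d$ for the class of random positive definite matrices $X$ with $\E\|X\|+\E\|\ln X\|<\infty$. For $X\in\X_d$, put
\[
G_X:=\exp\E\ln X,\qquad D_X:=\tr(\E X-G_X),
\]
so that $G_X$ is the log-Euclidean geometric mean of $X$. Let $m_X\ge0$ be the largest and $M_X\le\infty$ the smallest constant such that $m_XG_X\le X\le M_XG_X$ almost surely (a.s.). With $q_X(t):=\E\|\sqrt X-t\sqrt{G_X}\|^2$ and $q_X(\infty):=\infty$, define
\[
V_X:=\min_{t\in\R}q_X(t),\qquad E_X:=q_X(\sqrt{m_X}),\qquad F_X:=q_X(\sqrt{M_X}).
\]

For $d=1$, these are the mean square deviations of $\sqrt X$ from its mean and from the two endpoints of its support. In that case, Pinelis \cite[Theorem~1]{pinelis} proved the exact bounds
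\begin{equation}\label{eq:P}
(2V_X)\wedge\frac{F_XV_X}{F_X-V_X}\le D_X\le(2V_X)\vee E_X.
\end{equation}
Here $\wedge$ and $\vee$ stand for the minimum and maximum, and the ratio is read as $V_X$ if $F_X=\infty$ and as $0$ if $F_X=V_X$. Since $V_X\le E_X$, one has in particular $D_X\le2E_X$ for $d=1$.

What becomes of \eqref{eq:P} when the values of $X$ do not commute? The two bounds turn out to behave differently. We shall see that
\begin{equation}\label{eq:main}
(2V_X)\wedge\frac{F_XV_X}{F_X-V_X}\le D_X\le\frac{\pi^2}4\,E_X
\end{equation}
for all $d$ and all $X\in\X_d$, and that no factor smaller than $\pi^2/4=2.467\ldots$ serves for all $d$.

To describe the best factor in a given dimension, introduce the functions
\[
k_0(t):=\frac1{\cosh^2t},\qquad k_1(t):=\frac{2t}{\sinh2t}\quad(k_1(0):=1).
\]
For a Hermitian matrix $S$ and real $t_1,\dots,t_d$, let
\begin{equation}\label{eq:K}
K_\nu:=\sum_{i,j=1}^d|S_{ij}|^2\,k_\nu(t_i-t_j)\quad(\nu=0,1),\qquad\text{and set}\quad C_d:=\sup\frac{2K_1}{K_0},
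\end{equation}
where the supremum is over all $t_1,\dots,t_d$ and all nonzero $S\ge0$. Two propositions lead up to the main theorem. Proofs are deferred to Section~\ref{proofs}.

\begin{proposition}\label{prop:1}
The sequence $(C_d)$ is nondecreasing, with
\[
C_1=2,\qquad C_2=2\max_{t\in\R}\frac{1+k_1(t)}{1+k_0(t)}\approx2.208.
\]
There are absolute constants $c_1,c_2\in(0,\infty)$ such that, for all $d\ge2$,
\begin{equation}\label{eq:rate}
c_1\Big(\frac{\ln d}d\Big)^2\le\frac{\pi^2}4-C_d\le c_2\Big(\frac{\ln d}d\Big)^2.
\end{equation}
\end{proposition}

For matrices $A\ge0$ and $B>0$, consider the relative entropy
\[
H(A,B):=\tr(A\ln A-A\ln B-A+B),
\]
where $0\ln0:=0$. It is nonnegative by Klein's inequality.

\begin{proposition}\label{prop:2}
If $0\le A\le B$ and $B>0$, then
\begin{equation}\label{eq:H}
H(A,B)\le C_d\,\|\sqrt B-\sqrt A\|^2\le\frac{\pi^2}4\,\|\sqrt B-\sqrt A\|^2.
\end{equation}
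For each $d$, the factor $C_d$ is the best possible, even if $A>0$ is required.
\end{proposition}

\begin{theorem}\label{th}
Let $d\ge1$ and $X\in\X_d$.
\begin{enumerate}[\rm(I)]
\item The first inequality in \eqref{eq:main} holds. It is exact: for $0<V<F<\infty$,
\[
\inf\{D_X\colon X\in\X_d,\ V_X=V,\ F_X=F\}=(2V)\wedge\frac{FV}{F-V}.
\]
\item For every nonrandom matrix $A$ such that $0\le A\le X$ a.s.,
\begin{equation}\label{eq:upper}
D_X\le C_d\,\E\|\sqrt X-\sqrt A\|^2.
\end{equation}
In particular, $D_X\le C_dE_X$. The factor $C_d$ is the best possible in both inequalities. Moreover, there is a sequence of two-valued $X\in\X_d$ along which $D_X/E_X\to C_d$ and $V_X/E_X\to1$.
\item If $E_X\ge10V_X$, then $D_X\le E_X$. This is exact: for $0<10V\le E<\infty$,
\[
\sup\{D_X\colon X\in\X_d,\ V_X=V,\ E_X=E\}=E.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:1}
By part (II), the upper bound in \eqref{eq:P} is false for each $d\ge2$. Its form survives, since (II) and (III) together give $D_X\le(25V_X)\vee E_X$ for all $d$. The numbers $10$ and $25$ have not been optimized. For $d\ge2$, the exact upper bound as a function of both $V_X$ and $E_X$ is not determined here in the range $V_X<E_X<10V_X$.

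The lower bound is nondecreasing in $V_X$. Hence it remains valid with $V_X$ replaced by the ordinary variance $\E\|\sqrt X-\E\sqrt X\|^2$, which does not exceed $V_X$.
\end{remark}

\begin{remark}\label{rem:2}
Already for $d=2$, inequality \eqref{eq:upper} fails with every finite factor if the condition $A\le X$ is weakened to $\sqrt A\le\sqrt X$. The same happens if $G_X$ is replaced in the definition of $D_X$ by the Karcher mean.
\end{remark}

Sharp scalar bounds on $D_X$ in terms of $\Var\sqrt X$ and the smallest weight of a finite distribution are due to Aldaz \cite{aldaz}. For matrices, Bhatia, Gaubert and Jain \cite{bgj} identified $D_X$, for finite uniform distributions, as the minimum of $\E H(A,X)$ over $A$. This identification is what takes us from \eqref{eq:H} to \eqref{eq:upper}. They also compared several matrix Hellinger distances; for two equally likely matrices, the Golden--Thompson inequality gives $D_X\ge2\E\|\sqrt X-\E\sqrt X\|^2$. Recent work on trace differences of means of two matrices includes \cite{dhnv}, on power means, and \cite{vso}, where another family of means is compared sharply with the Bures--Wasserstein distance.

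For arbitrary density matrices, Flammia and O'Donnell \cite{fo} bounded the relative entropy by the squared Hellinger distance times an unbounded logarithmic factor depending on the matrices. Proposition~\ref{prop:2} shows that the order relation $A\le B$ allows an absolute factor, whatever the spectra. I have not found such a bound in the literature, even with a nonsharp constant.

Specializing part (II) to uniform distributions gives the following. Its last assertion comes from taking $p=1/n$ in the proof of that part.

\begin{corollary}
If $X_1,\dots,X_n$ are positive definite and $0\le A\le X_i$ for all $i$, then
\[
\tr\Big(\frac1n\sum_{i=1}^nX_i\Big)-\tr\exp\Big(\frac1n\sum_{i=1}^n\ln X_i\Big)
\le\frac{\pi^2}{4n}\sum_{i=1}^n\|\sqrt{X_i}-\sqrt A\|^2.
\]
No constant smaller than $\pi^2/4$ is valid for all $n$ and $d$.
\end{corollary}

Several tools in the proofs are borrowed. The forms $K_1$ and $K_0$ are the Bogoliubov--Kubo--Mori and Wigner--Yanase metrics. The study of such kernels through their Fourier transforms follows Hiai and Kosaki; see \cite[Section~3]{hkpr}. The ratio $k_1/k_0$ is unbounded, and the point here is that $K_1/K_0$ is nevertheless bounded for $S\ge0$. Parts (I) and (III) use the scalar distribution of Nussbaum and Szko{\l}a \cite{ns}, and part (I) ends with an application of \eqref{eq:P}. Lemma~\ref{lem:2} below is a matrix form of the Gauss--Radau bound for the logarithm. The case of it needed here can also be derived from Frenkel's formula \cite{frenkel} and an inequality of Beigi, Hirche and Tomamichel \cite[(1.9)]{bht}; a direct proof is given instead. Standard facts on matrix functions can be found in \cite{bhatia}.

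\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Clearly $C_1=2$, and bordering $S$ by zeros shows that $C_d\le C_{d+1}$. For $d=2$,
\[
\frac{K_1}{K_0}=\frac{1+\lambda k_1(t_1-t_2)}{1+\lambda k_0(t_1-t_2)},\qquad\text{where}\quad\lambda:=\frac{2|S_{12}|^2}{S_{11}^2+S_{22}^2}
\]
ranges over $[0,1]$. Since $k_1(t)/k_0(t)=t\coth t>1$ for $t\ne0$, the best choice is $\lambda=1$. This gives the formula for $C_2$ and shows that $C_2>2$.

The classical formula $\int_\R e^{\ii\xi z}\cosh^{-2}z\dd z=\pi\xi/\sinh(\pi\xi/2)$ and Fourier inversion yield
\[
k_1(t)=\frac12\int_\R k_0(z)e^{4\ii tz/\pi}\dd z,\qquad
k_0(t)=\frac4{\pi^2}\int_\R k_1(z)e^{4\ii tz/\pi}\dd z.
\]
Given $t_1,\dots,t_d$ and a nonzero $S\ge0$, let $U_z:=\diag(e^{4\ii t_jz/\pi})$ and
\[
\varphi(z):=\sum_{i,j}|S_{ij}|^2e^{4\ii(t_i-t_j)z/\pi}=\tr(SU_zSU_z^*).
\]
The trace of a product of two positive semidefinite matrices is nonnegative, so $0\le\varphi\le\|S\|^2$. Put $\theta(z):=1-k_0(z)/k_1(z)=1-(\tanh z)/z$. Then
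\begin{equation}\label{eq:deficit}
\frac{2K_1}{K_0}=\frac{\pi^2}4\Big(1-\frac\Delta\Sigma\Big),\qquad\text{where}\quad
\Delta:=\int_\R\theta k_1\varphi,\quad\Sigma:=\int_\R k_1\varphi.
\end{equation}
Since $\theta\ge0$, it already follows that $C_d\le\pi^2/4$. To obtain \eqref{eq:rate}, we use the elementary estimates
\[
\tfrac15(z^2\wedge1)\le\theta(z)\le\tfrac13z^2,\qquad e^{-2|z|}\vee(1-z^2)\le k_1(z)\le1,\qquad k_1(z)=O(e^{-|z|}).
\]

Consider the first inequality in \eqref{eq:rate}. Normalize $S$ so that $\|S\|=1$, whence $\tr S\ge1$. Let $R:=\frac12\ln d$, $\eta:=R/(4d)$, and $N:=\int_0^RU_zSU_z^*\dd z$. Then
\[
\frac{R^2}d\le\frac{(\tr N)^2}d\le\|N\|^2=\int_0^R\!\!\int_0^R\varphi(z-z')\dd z\dd z'\le R\int_{-R}^R\varphi.
\]
Thus $\int_{-R}^R\varphi\ge4\eta$, while $\int_{-\eta}^\eta\varphi\le2\eta$. Because $\eta^2\le1/d=e^{-2R}$, for $\eta\le|z|\le R$ we have
$\theta(z)k_1(z)\ge\frac15\big((e^{-2}\eta^2)\wedge e^{-2R}\big)\ge\eta^2/40$. Therefore
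\[
\int_{|z|<\eta}k_1\varphi\le2\eta\le\int_{\eta\le|z|\le R}\varphi\le\frac{40\Delta}{\eta^2},
\qquad\text{and also}\quad
\int_{|z|\ge\eta}k_1\varphi\le\frac{5\Delta}{\eta^2}.
\]
Hence $\Delta/\Sigma\ge\eta^2/45$, as required.

For the second inequality, it suffices to consider large $d$. Let $P:=4\ln d$, $t_j:=\pi^2j/(2P)$, and $S_{ij}:=\sqrt{w_iw_j}$, where $w_j:=\alpha\sin\frac{\pi j}{d+1}$ for $j=0,\dots,d+1$. Then
\[
\varphi(z)=\Big|\sum_{j=1}^dw_je^{2\pi\ii jz/P}\Big|^2
\]
has period $P$. Choose $\alpha>0$ so that its integral over a period is $1$. For $|z|\le P/2$ one has $|1-e^{2\pi\ii z/P}|\ge4|z|/P$. So, by Parseval's identity,
\[
\int_{-P/2}^{P/2}z^2\varphi(z)\dd z\le\frac{P^2}{16}\,\frac{\sum_{j=0}^d(w_{j+1}-w_j)^2}{\sum_{j=1}^dw_j^2}
=\frac{P^2}4\sin^2\frac\pi{2(d+1)}=O(P^2/d^2).
\]
Summation over the other periods gives $\int_{|z|>P/2}k_1\varphi=O(e^{-P/2})=O(d^{-2})$. It follows that $\Delta=O(P^2/d^2)$ and $\Sigma\ge1-O(P^2/d^2)$. By \eqref{eq:deficit}, this completes the proof.
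\end{proof}

The next observation connects the forms \eqref{eq:K} with Proposition~\ref{prop:2}. For $B>0$ and Hermitian $T$, let $L_B(T)$ and $Q_B(T)$ denote the derivatives at $s=0$ of $\ln(B+sT)$ and $\sqrt{B+sT}$, respectively.

\begin{lemma}\label{lem:1}
Let $B=\diag(e^{4t_1},\dots,e^{4t_d})$, let $T$ be Hermitian, and let $K_0,K_1$ correspond to $S:=B^{-1/4}TB^{-1/4}$. Then
\[
\tr BL_B(T)=\tr T,\qquad\tr TL_B(T)=K_1,\qquad4\|Q_B(T)\|^2=K_0.
\]
Consequently, $\tr TL_B(T)\le2C_d\|Q_B(T)\|^2$ for all $B>0$ and $T\ge0$.
\end{lemma}

\begin{proof}
Write $b_j:=e^{4t_j}$. The $(i,j)$ entries of $L_B(T)$ and $Q_B(T)$ are $T_{ij}$ times the divided differences of $\ln$ and $\sqrt{\,\cdot\,}$ at $b_i,b_j$. This gives the first identity. The other two follow because $|T_{ij}|^2=\sqrt{b_ib_j}\,|S_{ij}|^2$ and
\[
\sqrt{b_ib_j}\;\frac{\ln b_i-\ln b_j}{b_i-b_j}=k_1(t_i-t_j),\qquad
\frac{4\sqrt{b_ib_j}}{(\sqrt{b_i}+\sqrt{b_j})^2}=k_0(t_i-t_j),
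\]
with the usual interpretation when $b_i=b_j$. For the last assertion, diagonalize $B$ and note that $T\ge0$ implies $S\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Replacing $A$ by $A+\vp(B-A)$ and letting $\vp\downarrow0$, we may assume that $A>0$. For $s\in[0,1]$, let
\[
T:=B-A,\qquad B_s:=A+sT,\qquad Y_s:=\sqrt{B_s},\qquad Y_s':=Q_{B_s}(T).
\]
By the first identity in Lemma~\ref{lem:1}, the derivative of $H(A,B_s)$ in $s$ is
$\tr T-\tr AL_{B_s}(T)=\tr(B_s-A)L_{B_s}(T)$. This yields the standard formula
\begin{equation}\label{eq:int}
H(A,B)=\int_0^1s\,\tr TL_{B_s}(T)\dd s,
\end{equation}
valid for all $A,B>0$.

Now use the condition $T\ge0$. Since the square root is operator monotone, $Y_s'\ge0$. Since it is operator concave, $sY_s'\le Y_s-Y_0$. Hence
\[
2s\|Y_s'\|^2\le2\tr(Y_s-Y_0)Y_s'=\frac{\mathrm d}{\mathrm ds}\|Y_s-Y_0\|^2.
\]
By \eqref{eq:int} and Lemma~\ref{lem:1},
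\[
H(A,B)\le C_d\int_0^12s\|Y_s'\|^2\dd s\le C_d\|Y_1-Y_0\|^2,
\]
which proves \eqref{eq:H}.

Conversely, given $t_1,\dots,t_d$ and a nonzero $S\ge0$, take $A:=\diag(e^{4t_j})$ and $B:=A+\vp A^{1/4}SA^{1/4}$. By \eqref{eq:int} and Lemma~\ref{lem:1}, as $\vp\downarrow0$,
\begin{equation}\label{eq:local}
H(A,B)\sim\tfrac12\vp^2K_1,\qquad\|\sqrt B-\sqrt A\|^2\sim\tfrac14\vp^2K_0.
\end{equation}
The ratio tends to $2K_1/K_0$, so $C_d$ cannot be decreased.
\end{proof}

The lower bound requires one more lemma. It rests on the scalar identity
\begin{equation}\label{eq:ln}
\ln y=\ln u+\frac{y-u}u-(y-u)^2\int_0^\infty\frac{\mathrm dt}{(u+t)^2(y+t)}\qquad(y,u>0),
\end{equation}
which is checked by partial fractions.

\begin{lemma}\label{lem:2}
Let $u,b$ be positive numbers, and let $Y,\Gamma$ be positive definite matrices with $Y\le b\Gamma$. Put $Z:=Y-u\Gamma$ and $\kappa:=\int_0^\infty(u+t)^{-2}(b+t)^{-1}\dd t$. Then
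\[
\tr\Gamma^2(\ln Y-\ln\Gamma)\le\|\Gamma\|^2\ln u+\frac{\tr\Gamma Z}u-\kappa\|Z\|^2.
\]
\end{lemma}

\begin{proof}
Work in an orthonormal basis $(e_i)$ in which $\Gamma=\diag(\gamma_i)$. Apply \eqref{eq:ln} to the matrix $Y/\gamma_i$, take the $(i,i)$ entry, and multiply by $\gamma_i^2$. Since
\[
(Y/\gamma_i-uI)e_i=Ze_i/\gamma_i\qquad\text{and}\qquad(Y/\gamma_i+tI)^{-1}\ge(b\Gamma/\gamma_i+tI)^{-1},
\]
we get
\[
\gamma_i^2(\ln Y-\ln\Gamma)_{ii}\le\gamma_i^2\ln u+\frac{\gamma_iZ_{ii}}u-\sum_j|Z_{ij}|^2\,h(\gamma_j/\gamma_i),
\]
where $h(x):=\int_0^\infty(u+t)^{-2}(bx+t)^{-1}\dd t$. Sum over $i$. As $|Z_{ij}|=|Z_{ji}|$ and $h(1)=\kappa$, it remains to verify that $h(x)+h(1/x)\ge2h(1)$ for $x>0$. The function
\[
\beta(t):=\frac1{bx+t}+\frac1{b/x+t}-\frac2{b+t}=\frac{b\,(x+1/x-2)(b-t)}{(bx+t)(b/x+t)(b+t)}
\]
has integral $0$ over $(0,\infty)$. It is nonnegative for $t<b$ and nonpositive for $t>b$. Therefore
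\[
h(x)+h(1/x)-2h(1)=\int_0^\infty\beta(t)\big[(u+t)^{-2}-(u+b)^{-2}\big]\dd t\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
The subscript $X$ will mostly be omitted. In proving the inequalities in (I) and (III), we may assume by homogeneity that $\tr G=1$. Let $Y:=\sqrt X$ and $\Gamma:=\sqrt G$, with spectral decompositions $Y=\sum_j\lambda_jf_jf_j^*$ and $\Gamma=\sum_i\gamma_ie_ie_i^*$. Following \cite{ns}, define the distribution of a positive scalar random variable $y$ by
\[
\E\psi(y)=\E\sum_{i,j}\gamma_i^2\,|e_i^*f_j|^2\,\psi(\lambda_j/\gamma_i)
\]
for nonnegative Borel functions $\psi$. Then $\E y^r=\E\tr\Gamma^{2-r}Y^r$ for real $r$, and
\begin{equation}\label{eq:y}
\E\ln y=\E\tr\Gamma^2(\ln Y-\ln\Gamma)=0,\qquad D=\E y^2-1.
\end{equation}
Moreover, with $\mu:=\E y=\E\tr\Gamma Y$,
\begin{equation}\label{eq:q}
q(t)=\E(y-t)^2=V+(\mu-t)^2.
\end{equation}
In general $y$ is not confined to $[\sqrt m,\sqrt M]$, so the theorem does not follow by applying \eqref{eq:P} to $y^2$.

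\smallskip\noindent\textbf{(I)}
By \eqref{eq:y} and Jensen's inequality, $\mu\ge1$, and so $D=V+\mu^2-1\ge V$. This settles the cases $V=0$ and $M=\infty$. Suppose now that $V>0$ and $b:=\sqrt M<\infty$. Then $Y\le b\Gamma$ a.s., by the operator monotonicity of the square root, and $Y\ne b\Gamma$ with positive probability. Hence
\[
b-\mu=\E\tr\Gamma(b\Gamma-Y)>0,\qquad\mu(b-\mu)-V=\E\tr Y(b\Gamma-Y)>0.
\]
Thus $u:=\mu-V/(b-\mu)$ lies in $(0,\mu)$. Let $\zeta$ be a random variable with values in $\{u,b\}$ and mean $\mu$. Its variance is $(b-\mu)(\mu-u)=V$, so $\zeta$ and $y$ have the same first two moments.

By \eqref{eq:ln}, the quadratic polynomial $\ell(x):=\ln u+(x-u)/u-\kappa(x-u)^2$ agrees with $\ln x$ at $u$ and $b$. Taking expectations in Lemma~\ref{lem:2} and using \eqref{eq:y} and \eqref{eq:q}, we obtain
\[
0\le\E\ell(y)=\E\ell(\zeta)=\E\ln\zeta.
\]
Therefore $D=\E\zeta^2-1\ge D_{\zeta^2}$. Also, $V_{\zeta^2}=V$ and $F_{\zeta^2}=\E(b-\zeta)^2=F$. The lower bound now follows from the scalar inequality \eqref{eq:P} for $\zeta^2$.

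For exactness, we use the examples of \cite{pinelis}. If $x$ is a positive scalar random variable, then $X=xI/d$ has the same $D,V,E,F$ as $x$. Let $\sqrt x$ equal $u+F/\sqrt{F-V}$ with probability $V/F$, and $u>0$ otherwise. Then $V_X=V$ and $F_X=F$, while $D_X$ tends to $FV/(F-V)$ as $u\downarrow0$ and to $2V$ as $u\to\infty$.

\smallskip\noindent\textbf{(II)}
Since $\E\ln X=\ln G$, for every nonrandom $A\ge0$ we have
\begin{equation}\label{eq:pyth}
\E H(A,X)=D+H(A,G)\ge D.
\end{equation}
So \eqref{eq:upper} follows from Proposition~\ref{prop:2}. The choice $A=mG$ gives $D\le C_dE$.

Next, fix distinct matrices $A,B$ with $0<A\le B$. Let $X$ equal $B$ with probability $p$ and $A$ otherwise, and let $p\downarrow0$. Then $G=A+O(p)$. The function $H(A,\cdot)$ is smooth and attains its minimum $0$ at $A$, so \eqref{eq:pyth} gives
\begin{equation}\label{eq:rare}
D=pH(A,B)+O(p^2).
\end{equation}
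The number $m$ is the smallest eigenvalue of $G^{-1/2}AG^{-1/2}$, and the minimizer of $q$ is $\E\tr(\sqrt G\sqrt X)/\tr G$. Both are $1+O(p)$. Hence both $E$ and $V$ equal $p\|\sqrt B-\sqrt A\|^2+O(p^2)$. Thus $V/E\to1$ and $D/E\to H(A,B)/\|\sqrt B-\sqrt A\|^2$. By Proposition~\ref{prop:2}, the last ratio can be made arbitrarily close to $C_d$.

\smallskip\noindent\textbf{(III)}
Let again $\tr G=1$. If $m=0$, then $D<\E y^2=E$. Otherwise, put $a:=\sqrt m$ and define $\delta$ by $\mu=a(1+\delta)$. Since $Y\ge a\Gamma$ a.s., $\delta\ge0$. By \eqref{eq:y} and \eqref{eq:q},
\[
E=V+a^2\delta^2,\qquad D-E=a^2(1+2\delta)-1.
\]
So the hypothesis reads $V\le a^2\delta^2/9$, and the claim is that
\begin{equation}\label{eq:claim}
a^2(1+2\delta)\le1.
\end{equation}

Suppose first that $\delta\le1/8$. By Proposition~\ref{prop:2},
\[
a^2\ln a^2+2a^2\delta+E=\E H(a^2G,X)\le\tfrac52E.
\]
Since $E\le\frac{10}9a^2\delta^2$, it follows that
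\[
-\ln a^2\ge2\delta-\tfrac53\delta^2\ge2\delta-2\delta^2+\tfrac83\delta^3\ge\ln(1+2\delta),
\]
which is \eqref{eq:claim}.

Suppose now that $\delta>1/8$. Let
\[
\tau:=\frac\delta{1+\delta}\in\big(\tfrac19,1\big),\qquad\Lambda:=-\ln(1-\tau^2)\ge\tau^2,\qquad x:=\frac y\mu,\qquad w:=\E(x-1)^2.
\]
Then $a=\mu(1-\tau)$ and $w\le\tau^2/9$, and \eqref{eq:claim} becomes $\ln\mu^2\le\Lambda$. If $w=0$, then $\mu=1$ by \eqref{eq:y}, so assume that $w>0$. From $X\ge a^2G$ we get $\E y^{-2}=\E\tr G^2X^{-1}\le a^{-2}$. Also, $\E x^{-1}\ge1$. Hence
\begin{equation}\label{eq:neg}
\E(x-1)^2x^{-2}\le\frac1{(1-\tau)^2}-1=\frac{\tau(2-\tau)(1+\tau)^2}{(1-\tau^2)^2}\le4\tau e^{2\Lambda}.
\end{equation}
We also have the pointwise bound
\[
2(x-1-\ln x)\le(x-1)^2\big[1+\ln(1+x^{-2})\big].
\]
Indeed, for $x\ge1$ the left side is at most $(x-1)^2$. For $x=1-z<1$ it equals $z^2\big(1+2\sum_{k\ge1}z^k/(k+2)\big)\le z^2(1-2\ln x)$.

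Take expectations, and apply Jensen's inequality to the logarithm under the probability measure with density $(x-1)^2/w$. By \eqref{eq:y} and \eqref{eq:neg},
\[
\ln\mu^2=2\E(x-1-\ln x)\le w\big[1+\ln(1+4\tau e^{2\Lambda}/w)\big].
\]
The right side increases in $w$. Since $w\le\tau^2/9$ and $\tau>1/9$,
\[
\ln\mu^2\le\frac{\tau^2}9\big[1+\ln(1+324e^{2\Lambda})\big]\le\frac{\tau^2}9(7+2\Lambda)\le\Lambda.
\]
This proves \eqref{eq:claim}.

For exactness, take $X=\xi I/d$, where $\sqrt\xi$ equals $u>0$ with probability $V/E$, and $u+E/\sqrt{E-V}$ otherwise. Then $V_X=V$, $E_X=E$, and $D_X\to E$ as $u\downarrow0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:2}]
Let $A:=\diag(1,e^{4t})$ with $t>0$, and let $J$ be the $2\times2$ matrix with all entries $1$.

First take $B:=(\sqrt A+\vp J)^2$, so that $\sqrt A\le\sqrt B$. The derivation of \eqref{eq:local} did not use the positivity of $S$. It applies here with $S=A^{-1/4}(\sqrt AJ+J\sqrt A)A^{-1/4}$, for which $K_0=16$ and $K_1=8+8t\coth t$. Let $X$ be as in \eqref{eq:rare}, which holds for all $A,B>0$. Letting $p\downarrow0$ and then $\vp\downarrow0$, we find that $D_X/\E\|\sqrt X-\sqrt A\|^2\to1+t\coth t$. This is unbounded in $t$.

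Now take $T:=A^{1/4}JA^{1/4}$ and $B:=A+\vp T$, and let $X$ equal $A$ or $B$ with probability $1/2$ each. The Karcher mean of $X$ is
\[
A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}=\E X-\tfrac18\vp^2\,TA^{-1}T+O(\vp^3).
\]
Here $\tr TA^{-1}T=2+2\cosh2t$, whereas $\E\|\sqrt X-\sqrt A\|^2\sim\frac18\vp^2(2+2k_0(t))$ by \eqref{eq:local}. The limiting ratio $(1+\cosh2t)/(1+k_0(t))$ is again unbounded.
\end{proof}

\end{document}
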